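# Alternative Theorems for Projection Methods without Compactness and Robust Convex Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Disjoint sets defined by convex polynomial inequalities are strongly separated, even when they are unbounded. We extend this fact to any number of sets and to projection methods run in any order. Among classes of closed convex subsets of $\mathbb R^n$ that contain the affine subspaces, we determine the largest for which cyclic projections always converge to a cycle. We also determine the largest for which all sequences of under-relaxed projections onto finitely many members are bounded. The two classes differ, and both contain every convex polynomial set.

For $m$ convex polynomials of degree at most $d$, we then show that data errors do not accumulate. If translations and right-hand sides, taken from a bounded range, are perturbed by $\varepsilon\le1$ at every step, the under-relaxed iterates change by $O(\varepsilon^{1/d^{\min\{m,n\}}})$, uniformly in the number of steps. The exponent is optimal for even $d$. As an application, we prove De Pierro's conjecture, which is false for general convex sets, for all convex polynomial sets.

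**Keywords:** Theorems of the alternative, convex polynomials, projection methods, data uncertainty, De Pierro's conjecture

## 1 Introduction

A theorem of the alternative replaces the unsolvability of a system by a certificate. Projection methods search for a solution and a certificate at once. If successive projections onto closed convex sets settle into a cycle, the cycle either is a common point or proves that none exists. For unbounded sets with no common point, however, the iterates may escape to infinity. This already happens for a line and the cone of positive semidefinite $2\times2$ matrices.

Jeyakumar and Li [16] based their qualification-free alternative theorems on the strong separation of two disjoint *convex polynomial sets*, that is, sets defined by finitely many convex polynomial inequalities. The aim of this paper is to find the counterpart of that fact for many sets, for any number of steps in any order, and for uncertain data. SOS-convexity will not be needed.

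Cycles are known to exist when one set is bounded [15] and when all sets are polyhedral [3]. For convex polynomial sets, consistent families and inconsistent pairs are treated in [8]. Boundedness in arbitrary order was studied in [1], proved for affine subspaces by Meshulam [18], and extended to relaxed projections onto polyhedra by Bauschke and Tung [5].

**Contributions.** We first characterize the sets for which these results hold in $\mathbb R^n$. Cycles always exist if each set is strongly separated from every affine subspace that it misses (Theorem 2.3). Every order gives bounded iterates, for relaxation parameters bounded away from 2, if each set has a uniform version of this property (Theorem 2.4). A set that violates either condition produces a counterexample together with finitely many affine subspaces.

We then treat convex polynomial systems whose translations and right-hand sides change at every step, with relaxation parameters in $[0,1]$. One convex Lyapunov function bounds both the iterates and the effect of data errors (Theorems 3.5 and 3.8). The bounds need no constraint qualification and do not depend on the number of steps. For even degree, their exponents are already forced by a single step.

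Finally, we prove that under-relaxed projections onto convex polynomial sets converge to a least-squares solution as the relaxation vanishes (Theorem 4.3). This is De Pierro's conjecture for these sets. Balanced schedules converge even when the steps are not square-summable and the data errors merely tend to zero.

Section 2 gives the two characterizations, Section 3 treats uncertain polynomial systems, and Section 4 treats least squares. The Appendix covers random schedules.

## 2 Alternative Theorems for Families of Convex Sets

In this section all sets $C$, $C_j$ are nonempty, closed and convex. A *flat* is an affine subspace. We write $P_C$ for the Euclidean projection and
$$T_{C,\alpha}=I+\alpha(P_C-I),\qquad 0\le\alpha\le2,$$
for the relaxed projection, which is nonexpansive. We use two standard facts [4].

**(F1)** A nonexpansive self-map of $\mathbb R^n$ with a bounded orbit has a fixed point.

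**(F2)** If a finite product of maps $T_{C_j,\alpha_j}$ with $0<\alpha_j<2$ has a fixed point, then each of its orbits converges to a fixed point.

Let $v=x-P_Cx$. For any $b\in\mathbb R^n$, the projection inequality gives $\langle v,x-b\rangle\ge\|v\|^2-\|v\|\operatorname{dist}(b,C)$. Hence
$$\|T_{C,\alpha}x-b\|^2\le\|x-b\|^2-\alpha\|v\|\big((2-\alpha)\|v\|-2\operatorname{dist}(b,C)\big).\tag{2.1}$$

**Definition 2.1. (Asymptote-free sets)** *The set $C$ is asymptote-free if $C+V$ is closed for every linear subspace $V$. It is uniformly asymptote-free if, for every $V$ and every $\rho>0$, there is $R$ such that each flat $b+V$ with $\|b\|\le\rho$ that meets $C$ contains a point of $C$ of norm at most $R$.*

The first notion goes back to Klee [17]. It says that $C$ is strongly separated from every flat that it misses. The second implies the first: if $b_k\in C+V$ and $b_k\to b$, take a cluster point of a bounded sequence $c_k\in C\cap(b_k+V)$.

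As in [1, 18], we argue by induction on the dimension. We lower the dimension by removing a recession direction, a device familiar from Frank–Wolfe theorems [6].

**Lemma 2.2. (Removing a recession direction)** *Let $C$ be asymptote-free, let $u$ be a unit recession direction of $C$, and let $\bar C$ be the orthogonal projection of $C$ onto $u^\perp$.*

(a) *$\bar C$ is asymptote-free in $u^\perp$, and uniformly so if $C$ is.*

(b) *For each $o\in u^\perp$ there is $t_0$ such that*
$$T_{C,\alpha}(o+tu)=T_{\bar C,\alpha}(o)+tu\qquad(t\ge t_0,\ 0\le\alpha\le2).$$
*If $C$ is uniformly asymptote-free, one $t_0$ serves for all $o$ in a given bounded set.*

*Proof.* For a subspace $V\subset u^\perp$ we have $\bar C+V=(C+V+\mathbb Ru)\cap u^\perp$. Thus (a) follows by applying Definition 2.1 to $V+\mathbb Ru$ and projecting onto $u^\perp$.

The point of $\bar C+\mathbb Ru\supset C$ nearest to $o+tu$ is $P_{\bar C}o+tu$. The line $P_{\bar C}o+\mathbb Ru$ meets $C$ at some point $c$. Since $u$ is a recession direction, $P_{\bar C}o+tu\in C$ for all $t\ge\|c\|$, which proves the identity. In the uniform case, $c$ can be chosen in a bounded set when $o$ ranges over a bounded set. □

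**Theorem 2.3. (Alternative theorem for cyclic projections)** *Let $C_1,\dots,C_p$ be asymptote-free and let $0<\alpha_j<2$. Then every orbit of $T=T_{C_p,\alpha_p}\cdots T_{C_1,\alpha_1}$ converges to a fixed point $z_0$.*

*When all $\alpha_j=1$, put $z_j=P_{C_j}z_{j-1}$ and $v_j=z_{j-1}-z_j$. Exactly one of the following statements holds:*

(i) *$z_0\in C_1\cap\dots\cap C_p$;*

(ii) *$\sum_jv_j=0$ and $\sum_j\sup_{x\in C_j}\langle v_j,x\rangle<0$, so that $C_1\cap\dots\cap C_p=\emptyset$.*

*Conversely, if $C$ is not asymptote-free, there is a flat $F$ such that every orbit of $P_FP_C$ is unbounded.*

*Proof.* By (F2), convergence follows once $T$ has a fixed point. We prove existence by induction on $n$, the case $n=0$ being trivial.

For $0<\eta<1$, let $x^\eta$ be the fixed point of the contraction $(1-\eta)T$. If $x^\eta$ stays bounded along a sequence $\eta\to0$, any cluster point is fixed by $T$. Otherwise, along a sequence, $\|x^\eta\|\to\infty$ and $x^\eta/\|x^\eta\|\to u$.

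Let $v_j^\eta$ be the residuals of the $p$ steps from $x^\eta$ to $Tx^\eta$. Since $\|Tx^\eta\|\ge\|x^\eta\|$, summing (2.1) with $b=0$ gives
$$\sum_j\alpha_j\|v_j^\eta\|\big((2-\alpha_j)\|v_j^\eta\|-2\operatorname{dist}(0,C_j)\big)\le0.$$
So the residuals are bounded, and $x^\eta$ stays within bounded distance of each $C_j$. Therefore $u$ is a recession direction of every $C_j$.

By Lemma 2.2(a) and induction, the corresponding product for the sets $\bar C_j$ has a fixed point $o\in u^\perp$. Applying Lemma 2.2(b) at each of its $p$ steps shows that $T$ fixes $o+tu$ for large $t$.

[The alternative] Since $z_p=z_0$, we have $\sum_jv_j=0$ and
$$\sum_j\sup_{x\in C_j}\langle v_j,x\rangle=\sum_j\langle v_j,z_j\rangle=-\tfrac12\sum_j\|v_j\|^2.\tag{2.2}$$
If all $v_j$ vanish, (i) holds. Otherwise (ii) holds, and a common point $x$ would give $0=\sum_j\langle v_j,x\rangle<0$. This argument applies to a cycle of any closed convex sets.

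[The converse] Choose $V$ and a point $b$ in the closure of $C+V$ but not in $C+V$. Then $F=b+V$ misses $C$ and has distance zero from it. By (2.2), a fixed point of $P_FP_C$ would strongly separate the two sets. Hence there is none, and (F1) applies. □

**Theorem 2.4. (Boundedness in arbitrary order)** *Let $C_1,\dots,C_p$ be uniformly asymptote-free and let $0<\eta\le1$. There is $R$ such that every sequence*
$$x_{k+1}=T_{C_{j_k},\alpha_k}x_k,\qquad j_k\in\{1,\dots,p\},\quad 0\le\alpha_k\le2-\eta,\tag{2.3}$$
*satisfies $\|x_k\|\le\|x_0\|+R$ for all $k$.*

*Conversely, if $C$ is not uniformly asymptote-free, then $C$ and at most $n+1$ parallel flats admit an unbounded sequence (2.3) with all $\alpha_k\in[0,1]$.*

*Proof.* By nonexpansiveness, it suffices to bound the sequences starting at $0$. We use induction on $n$, the case $n=0$ being trivial.

Fix a unit vector $u$, and let $J$ be the set of indices $j$ for which $u$ is a recession direction of $C_j$. Let $O\subset u^\perp$ consist of $0$ and its images under all finite products of the maps $T_{\bar C_j,\alpha}$ with $j\in J$ and $\alpha\le2-\eta$. By induction, $O$ is bounded.

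By Lemma 2.2(b), there is $t_0$ such that, for every $t\ge t_0$, steps with index in $J$ map $O+tu$ into itself. Being nonexpansive, these steps do not increase the distance to $O+tu$. Put $K=O+t_0u$.

Choose $M$ that bounds the norms of all points of $O\cup K$ and their distances to every $C_j$. By the definition of $J$, there is $\theta\in(0,1)$ such that
$$\operatorname{dist}(tu,C_j)\ge2\theta t\qquad\text{for all } j\notin J\text{ and all large }t.$$

*Claim.* There is $R_u$ with the following property. Suppose that $t=\|x_0\|\ge R_u$ and $\|x_0-tu\|<\theta t/4$. Let $N\le\infty$ be the first index with $\|x_N-tu\|>\theta t$. Then $\|x_k\|\le t+2M$ for all finite $k\le N$, and $\|x_N\|\le t$ if $N$ is finite.

To prove this, take $t\ge t_0$ large, with $\eta\theta t\ge4M$. If $k<N$ and $j_k\notin J$, then $\operatorname{dist}(x_k,C_{j_k})\ge\theta t$. For every $b\in K$, inequality (2.1) then gives
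$$\|x_{k+1}-b\|^2\le\|x_k-b\|^2-\tfrac12\eta\theta t\,\|x_{k+1}-x_k\|.$$
Let $\ell_k$ be the total length of the steps before time $k$ whose index is not in $J$. For $k\le N$ we obtain
$$\operatorname{dist}(x_k,K)^2\le(t+M)^2-\tfrac12\eta\theta t\,\ell_k,\qquad
\operatorname{dist}(x_k,O+tu)\le\tfrac14\theta t+\ell_k.$$
The first inequality gives $\|x_k\|\le t+2M$. If $N$ is finite, the second gives $\ell_N\ge\frac34\theta t-M\ge\frac12\theta t$. Hence
$$\|x_N\|\le M+\big((t+M)^2-\tfrac14\eta\theta^2t^2\big)^{1/2},$$
which is at most $t$ for large $t$. The claim is proved.

Cover the unit sphere by finitely many of the open balls with centre $u$ and radius $\theta/4$, where $\theta$ depends on $u$. Let $R_*$ and $M_*$ be the largest of the corresponding numbers $R_u$ and $M$.

Cut a sequence starting at $0$ into consecutive stretches as follows. From a point of norm less than $R_*$, take one step, which raises the norm by at most $2M_*$. From any other point, take the stretch supplied by the claim. Every stretch starts at norm at most $R_*+2M_*$. So every iterate has norm at most $R_*+4M_*$.

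[The converse] There are a subspace $V$ and a bounded sequence $b_k\in V^\perp$ such that $F_k=b_k+V$ meets $C$ and $\operatorname{dist}(0,C\cap F_k)\to\infty$. Enclose the $b_k$ in a simplex in $V^\perp$ with vertices $q_0,\dots,q_l$, where $l\le n$.

The map $T_{q_i+V,\alpha}$ keeps the $V$-component of a point and moves its $V^\perp$-component a fraction $\alpha$ of the way to $q_i$. So each $P_{F_k}$ is a product of $l+1$ such maps with parameters in $[0,1]$, the first parameter being $1$.

By (F2) and (2.2), alternating projections onto $C$ and $F_k$ converge to a point of $C\cap F_k$. Run them until the iterate is within distance $1$ of that set, and then pass to $k+1$. The resulting sequence is unbounded. □

**Example 2.5. (The two classes differ)** Let
$$C=\{x\in\mathbb R^3:\ x_1^2\le x_2\le1,\ \ x_3\ge0,\ \ |x_1|\le x_2^{3/4}x_3^{1/4}\}.$$
Its recession cone is the ray through $e_3$, and its projection along $e_3$ is the compact set $\{x_1^2\le x_2\le1\}$. So $C+V$ is closed if $e_3\in V$. If $e_3\notin V$, it is closed by [20, Corollary 9.1.2]. Thus $C$ is asymptote-free.

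For $0<t\le1$, the vertical line through $(t,t^2,0)$ meets $C$ exactly where $x_3\ge t^{-2}$. So $C$ is not uniformly asymptote-free. For $C$ and three suitable vertical lines, every periodic schedule of under-relaxed projections converges to a cycle, while some aperiodic schedule is unbounded.

## 3 Robust Projection Methods for Convex Polynomial Systems

Let $f_1,\dots,f_m$ be convex polynomials on $\mathbb R^n$ of degree at most $d$, where $d\ge1$. Put $s=\min\{m,n\}$. We allow the position and the right-hand side of each inequality to be uncertain.

**Definition 3.1. (Admissible scenarios)** *A scenario $(a,r)$ consists of vectors $a_i\in\mathbb R^n$ and numbers $r_i\in\mathbb R\cup\{+\infty\}$. It defines the set*
$$C(a,r)=\{x:\ f_i(x-a_i)\le r_i,\ i=1,\dots,m\}.$$
*For $\rho\ge1$, it is $\rho$-admissible if $C(a,r)\ne\emptyset$, $\|a_i\|^d\le\rho$ and $r_i\ge-\rho$ for all $i$. Two scenarios are $\varepsilon$-close if, for each $i$, $\|a_i-a_i'\|\le\varepsilon$ and either $|r_i-r_i'|\le\varepsilon$ or $r_i=r_i'=+\infty$.*

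Setting $r_i=+\infty$ omits an inequality. Different scenarios may therefore describe disjoint sets.

Stability that is uniform in time has been studied for reflection and sweeping processes. Dupuis and Ishii [13] obtained Lipschitz estimates for polyhedra from an auxiliary convex body, and our Lyapunov function follows that idea. Vladimirov [21] proved equicontinuity for classes built from polyhedra with fixed normals and uniformly strictly convex sets. The qualitative phenomenon in Theorem 3.8 belongs to that theory. What we add is the optimal exponent, with no boundedness assumption on the sets. For static error bounds, the exponent $1/d^s$ appears in [14].

**Example 3.2. (Limits of the results)** In (a) and (b), $d$ is even and any remaining polynomials are zero. Both use Khachiyan's chain of inequalities (see [19]).

(a) Let $f_1=-x_1$ and $f_{j+1}=x_j^d-x_{j+1}$ for $j<s$. If $a=0$ and $r=(-\rho,0,\dots,0)$, every point of $C(a,r)$ has $x_s\ge\rho^{d^{s-1}}$. So one projection of the origin reaches this norm.

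(b) Let $f_j=x_j^d-x_{j+1}$ for $j<s$, and let $f_s=x_s^d$. With $a=0$ and $r=0$, every feasible point has $x_1=0$. Raising $r_s$ to $\varepsilon$ admits the point $(\varepsilon^{1/d^s},\dots,\varepsilon^{1/d},0,\dots,0)$. The two projections of this point differ by at least $\varepsilon^{1/d^s}$.

(c) Let $C=\{x_1,x_3\ge0,\ x_1x_3\ge x_2^2\}$ and $F_\varepsilon=\{(0,\varepsilon,t):t\in\mathbb R\}$. Alternating projections from the origin are constant if $\varepsilon=0$. They are unbounded if $\varepsilon\ne0$, because the sets are then disjoint and at distance zero. So the results below fail for linear matrix inequalities.

(d) Alternating projections from the origin onto the lines $x_2=0$ and $x_2=\varepsilon(x_1-1)$ converge to $(1,0)$ for every $\varepsilon\ne0$. So arbitrary errors in the coefficients cannot be allowed.

Let $V_i$ be the subspace of directions along which $f_i$ is constant. A finite convex function that is constant on one line is constant on every parallel line [20, Section 8].

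**Lemma 3.3. (Midpoint inequality)** *For every $R\ge0$ there is $c>0$ such that, for all $i$, all $x$ with $\|x\|\le R$ and all $y$,*
$$f_i\Big(\frac{x+y}2\Big)\le\max\{f_i(x),f_i(y)\}-c\min\{\delta,\delta^d\},\qquad\delta=\operatorname{dist}(y-x,V_i).$$

*Proof.* We may assume $\delta>0$. Write $y-x\in\delta v+V_i$, where $v\perp V_i$ is a unit vector. The polynomial $t\mapsto f_i(x+tv)$ is nonconstant. By compactness in $(x,v)$, one of its coefficients of positive degree has modulus at least a constant $c_0>0$.

Thus $q(t)=f_i(x+t\delta v)$ has a coefficient of positive degree of modulus at least $c_0\min\{\delta,\delta^d\}$. By equivalence of norms on polynomials of degree at most $d$ modulo constants,
$$\max_{[0,1]}q-\min_{[0,1]}q\ge2c\min\{\delta,\delta^d\}$$
for some constant $c>0$. By convexity, $q(\frac12)\le\frac12\big(q(t)+q(1-t)\big)$, and the maximum of $q$ on $[0,1]$ is attained at an endpoint. Taking $t$ to be a minimizer of $q$ on $[0,1]$ finishes the proof. □

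Let $\mathcal L$ be the finite set of all intersections of the $V_i$, including $\mathbb R^n$. For $V\in\mathcal L$, let $h(V)$ be the greatest number of steps in a strictly decreasing chain in $\mathcal L$ from $\mathbb R^n$ to $V$. Along a chain the dimension falls and the set $\{i:V\subset V_i\}$ grows, so $h(V)\le s$. Choose $\kappa\ge1$ such that, for all $z$, all $V\in\mathcal L$ and all $i$,
$$\operatorname{dist}(z,V\cap V_i)\le\kappa\big(\operatorname{dist}(z,V)+\operatorname{dist}(z,V_i)\big).$$
Given numbers $0=\rho_0<\rho_1<\dots<\rho_s$ with $\rho_{j+1}\ge4\kappa\rho_j$, define
$$\Phi(z)=\max_{V\in\mathcal L}\big\{\|P_Vz\|^2+\rho_{h(V)}^2\big\}.$$
This function is convex and even, and
$$\|z\|^2\le\Phi(z)\le\|z\|^2+\rho_s^2.\tag{3.1}$$

**Lemma 3.4. (Maximizing subspaces)** *Suppose that $V$ attains the maximum in $\Phi(z)$, and let $j=h(V)$. Then $\operatorname{dist}(z,V)\le\rho_j$. Moreover, if $V\not\subset V_i$, then $j<s$ and $\operatorname{dist}(z,V_i)\ge\rho_{j+1}/(2\kappa)$.*

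*Proof.* Comparing $V$ with $\mathbb R^n$ gives the first assertion. If $V\not\subset V_i$, then $h(V\cap V_i)\ge j+1$, and comparing $V$ with $V\cap V_i$ gives
$$\operatorname{dist}(z,V\cap V_i)^2\ge\rho_{j+1}^2-\rho_j^2\ge\big(\tfrac34\rho_{j+1}\big)^2.$$
Hence $\operatorname{dist}(z,V_i)\ge\frac{3}{4\kappa}\rho_{j+1}-\rho_j\ge\rho_{j+1}/(2\kappa)$. □

**Theorem 3.5. (Robust boundedness)** *There is $K$, depending only on $f_1,\dots,f_m$ and $d$, with the following property. Let $\rho\ge1$, let the sets $C_k$ be defined by arbitrary $\rho$-admissible scenarios, and let $x_{k+1}=T_{C_k,\alpha_k}x_k$ with $\alpha_k\in[0,1]$. Then*
$$\|x_k\|^2\le\|x_0\|^2+K^2\rho^{2d^{s-1}}\qquad\text{for all }k.$$

*Proof.* Put $\rho_{j+1}=A(\rho+\rho_j^d)$, where $A\ge4\kappa$ is chosen below. Then $\rho_{j+1}\ge4\kappa\rho_j$ and $\rho_s\le K\rho^{d^{s-1}}$ for a suitable $K$. By (3.1) and the convexity of $\Phi$, it suffices to show that $\Phi(w)\le\Phi(x)$ whenever $w=P_Cx$ and $C=C(a,r)$ comes from a $\rho$-admissible scenario.

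Let $V$ attain the maximum in $\Phi(w)$, and put $j=h(V)$ and $g=P_Vw$. We claim that
$$w-\tfrac34g\in C.\tag{3.2}$$
The $i$-th inequality is clear if $r_i=+\infty$ or $V\subset V_i$. Otherwise put $y=w-a_i$. By Lemma 3.4,
$$\delta:=\operatorname{dist}(y,V_i)\ge\frac{\rho_{j+1}}{2\kappa}-\rho\ge\frac{\rho_{j+1}}{4\kappa}\ge1.$$
Lemma 3.3, with base point $0$, gives $f_i(y/2)\le\max\{f_i(0),r_i\}-c\delta$.

The vector $e=\frac32(y-g)$ has norm at most $\frac32(\rho_j+\rho^{1/d})$. So $f_i(e)\le L(\rho+\rho_j^d)$ for a constant $L$ independent of $A$ and $\rho$. Also, since $r_i\ge-\rho$,
$$\tfrac12\max\{f_i(0),r_i\}\le r_i+\rho+|f_i(0)|.$$
The point $y-\frac34g$ is the midpoint of $y/2$ and $e$. Therefore
$$f_i\big(y-\tfrac34g\big)\le r_i+\rho+|f_i(0)|+\Big(\frac L2-\frac{cA}{8\kappa}\Big)(\rho+\rho_j^d).$$
The right side is at most $r_i$ once $A$ exceeds a constant independent of $\rho$ and of the scenario. This proves (3.2).

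The projection inequality now gives $\langle x-w,g\rangle\ge0$, that is, $\langle P_Vx,g\rangle\ge\|g\|^2$. Hence $\|g\|\le\|P_Vx\|$, and
$$\Phi(w)=\|g\|^2+\rho_j^2\le\|P_Vx\|^2+\rho_j^2\le\Phi(x).\qquad\square$$

**Corollary 3.6. (Convex polynomial sets)** *Every nonempty convex polynomial set is uniformly asymptote-free. Hence Theorems 2.3 and 2.4 apply to all finite families of such sets.*

*Proof.* Add to the polynomials defining $C$ the linear forms $\pm\langle u_l,\cdot\rangle$, where $(u_l)$ is an orthonormal basis of $V^\perp$. For $\rho\ge1$ and $\|b\|\le\rho$, a nonempty set $C\cap(b+V)$ is then given by a $\rho$-admissible scenario. Apply Theorem 3.5 to one projection of the origin. □

For two sets, the alternative in Theorem 2.3 recovers the strong separation lemma [16, Lemma 2.4]. The next corollary concerns affinely parameterized objectives of the kind studied in [16].

**Corollary 3.7. (Proximal steps with uncertain objectives)** *Let $X$ be a nonempty convex polynomial set, and let $g_1,\dots,g_q$ be convex polynomials bounded below on $X$. There is $R$ such that, for arbitrary weights $y^k\in\mathbb R^q_+$, the iterates*
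$$x_{k+1}=\operatorname*{argmin}_{x\in X}\Big\{\sum_iy_i^kg_i(x)+\tfrac12\|x-x_k\|^2\Big\}$$
*satisfy $\|x_k\|^2\le\|x_0\|^2+R^2$.*

*Proof.* The point $x_{k+1}$ is the projection of $x_k$ onto $\{x\in X:g_i(x)\le g_i(x_{k+1})\text{ for all }i\}$. These right-hand sides have a fixed lower bound, so Theorem 3.5 applies. □

**Theorem 3.8. (Data errors do not accumulate)** *For each $\rho\ge1$ there is $K_\rho$, depending only on $\rho$, $d$ and the $f_i$, with the following property. Let $0<\varepsilon\le1$ and $\|x_0\|,\|y_0\|\le\rho$. Let*
$$x_{k+1}=T_{C_k,\alpha_k}x_k,\qquad y_{k+1}=T_{C_k',\alpha_k}y_k,\qquad\alpha_k\in[0,1],$$
*where $C_k$ and $C_k'$ are defined by $\varepsilon$-close $\rho$-admissible scenarios. Then*
$$\|x_k-y_k\|^2\le\|x_0-y_0\|^2+K_\rho^2\,\varepsilon^{2/d^s}\qquad\text{for all }k.$$

*Proof.* Fix $k$. Write $C_k=C(a,r)$, $w=P_{C_k}x_k$, $w'=P_{C_k'}y_k$ and $z=w-w'$.

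By Theorem 3.5, applied with last parameter $1$, the points $w$ and $w'$ lie in a ball whose radius depends only on $\rho$ and the polynomials. So do all arguments of the $f_i$ below. On that ball the $f_i$ have a common Lipschitz constant $L$. After decreasing $c$, Lemma 3.3 holds there with $\delta^d$ in place of $\min\{\delta,\delta^d\}$.

Choose $A$ with $c(A/2\kappa)^d\ge1+L$, and define $\Phi$ using
$$\rho_{j+1}=A(\varepsilon+\rho_j)^{1/d}+4\kappa\rho_j.$$
By induction on $j$, we have $\rho_j=O(\varepsilon^{1/d^j})$. In particular $\rho_s\le K_\rho\varepsilon^{1/d^s}$.

Let $V$ attain the maximum in $\Phi(z)$, and put $j=h(V)$ and $g=P_Vz$. We claim that
$$w-\tfrac12g\in C_k,\qquad w'+\tfrac12g\in C_k'.\tag{3.3}$$
By symmetry we need only prove the first inclusion. Again, only indices with $r_i<\infty$ and $V\not\subset V_i$ matter. For these,
$$f_i(w-a_i)\le r_i,\qquad f_i(w'-a_i)\le r_i+(1+L)\varepsilon.$$
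Moreover $w-\frac12g=\frac12(w+w')+\frac12(z-g)$, and $\|z-g\|\le\min\{\rho_j,\|z\|\}$. Lemmas 3.3 and 3.4 give
$$f_i\big(w-\tfrac12g-a_i\big)\le r_i+(1+L)\varepsilon+L\rho_j-c\Big(\frac{\rho_{j+1}}{2\kappa}\Big)^d\le r_i.$$
This proves (3.3).

The projection inequalities give $\langle x_k-w,g\rangle\ge0\ge\langle y_k-w',g\rangle$. So $\langle x_k-y_k,g\rangle\ge\|g\|^2$, and as before $\Phi(z)\le\Phi(x_k-y_k)$. By convexity,
$$\Phi(x_{k+1}-y_{k+1})\le\Phi(x_k-y_k).$$
The conclusion follows from (3.1). □

By Example 3.2(a) and (b), the exponents in Theorems 3.5 and 3.8 are optimal for every even $d$ and all $m,n$.

## 4 Robust Multi-objective Least Squares

Let $C_1,\dots,C_p$ be nonempty convex polynomial sets. When they have no common point, one seeks a compromise between the $p$ distances to them. For positive weights $\pi_j$ with sum $1$, put
$$F_\pi(x)=\tfrac12\sum_j\pi_j\operatorname{dist}(x,C_j)^2,\qquad\nabla F_\pi(x)=\sum_j\pi_j(x-P_{C_j}x).$$
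Every minimizer of $F_\pi$ is a Pareto minimum of these distances.

De Pierro [12] conjectured that, whenever least-squares solutions exist, the limit cycles of under-relaxed projections converge to one of them as the relaxation parameter tends to zero. This holds for hyperplanes [10] and under several other sufficient conditions [2]. Cominetti, Roshchina and Williamson [11] disproved it with three compact convex sets in $\mathbb R^3$. For parameters that decrease during the iteration, the standard convergence theorems assume square-summability; see [7].

Let $f_1,\dots,f_m$ list all the polynomials defining the $C_j$, and put $\gamma=1/d^s$. Each $C_j$ is given by a scenario with $a=0$ and $r_i\in\{0,+\infty\}$. We consider the iteration
$$x_{k+1}=T_{\widetilde C_k,\alpha_k}x_k,\qquad0<\alpha_k\le1,\tag{4.1}$$
where $\widetilde C_k\ne\emptyset$ is given by a scenario that is $\varepsilon_k$-close to that of $C_{j_k}$, with $0\le\varepsilon_k\le1$.

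For a partition of the time indices into consecutive finite blocks $I_1,I_2,\dots$, write
$$\tau_b=\sum_{k\in I_b}\alpha_k,\qquad\pi_{j,b}=\frac1{\tau_b}\sum_{k\in I_b,\ j_k=j}\alpha_k.$$

**Definition 4.1. (Balanced schedules)** *The schedule $(j_k,\alpha_k)$ is $\pi$-balanced if $\sum_k\alpha_k=\infty$ and, for some such partition, $\tau_b\to0$ and $\pi_{j,b}\to\pi_j$ for every $j$.*

For example, suppose that sweep $b$ visits each set once, in any order, with parameter $\lambda_b$. The schedule is balanced for equal weights whenever $\lambda_b\to0$ and $\sum_b\lambda_b=\infty$.

**Lemma 4.2. (No drift along the solution set)** *Let $z$ minimize $F_\pi$, and let $\rho\ge\max\{1,\|z\|\}$. There are $K$ and $\bar\varepsilon>0$ with the following property. Suppose that $\|x_0\|\le\rho$, $0<\varepsilon\le\bar\varepsilon$, and*
$$\varepsilon_k\le\varepsilon,\qquad\tau_b\le\varepsilon,\qquad\pi_{j,b}>0,\qquad|\pi_j/\pi_{j,b}-1|\le\varepsilon$$
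*for all $k,b,j$. Then the iterates (4.1) satisfy $\|x_k-z\|\le\|x_0-z\|+K\varepsilon^\gamma$ for all $k$.*

*Proof.* We construct an exact trajectory for slightly translated sets that stays near $z$. Put $g_j=z-P_{C_j}z$ and $G=\max_j\|g_j\|$, and take $\bar\varepsilon=1/(1+3G)$. Note that $\sum_j\pi_jg_j=0$.

For $k\in I_b$, let $\theta_k=\pi_{j_k}/\pi_{j_k,b}$, and define
$$y_0=z,\qquad y_{k+1}=y_k-\alpha_k\theta_kg_{j_k}.$$
The displacement over block $b$ is $-\tau_b\sum_j\pi_jg_j=0$. Hence $y_k=z$ at the start of every block, and $\|y_k-z\|\le2G\varepsilon$ throughout.

Put $t_k=y_k-z+(1-\theta_k)g_{j_k}$, so that $\|t_k\|\le3G\varepsilon$. With $j=j_k$ we have $y_k-t_k=P_{C_j}z+\theta_kg_j$. Since $\theta_k>0$, this point projects onto $C_j$ at $P_{C_j}z$. Therefore
$$y_{k+1}=T_{C_{j_k}+t_k,\ \alpha_k}\,y_k.$$
The scenarios of $C_{j_k}+t_k$ and $\widetilde C_k$ are $\rho$-admissible and $(1+3G)\varepsilon$-close. Theorem 3.8 and the bound on $\|y_k-z\|$ give the result. □

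**Theorem 4.3. (De Pierro's conjecture for convex polynomial sets)** *Let $C_1,\dots,C_p\subset\mathbb R^n$ be nonempty convex polynomial sets, and let $x_0\in\mathbb R^n$.*

(i) *If the schedule is $\pi$-balanced and $\varepsilon_k\to0$, then the iterates (4.1) converge to a minimizer of $F_\pi$.*

(ii) *For $0<\alpha\le1$, let $T_\alpha=T_{C_p,\alpha}\cdots T_{C_1,\alpha}$. Then $z(\alpha)=\lim_kT_\alpha^kx_0$ exists. As $\alpha\to0$, it converges to a minimizer of $F=\frac12\sum_j\operatorname{dist}(\cdot,C_j)^2$, namely the limit of the gradient flow of $F$ from $x_0$.*

*Proof.* (i) By Theorem 3.5 the iterates are bounded. Theorem 3.8, applied to a single step, gives $P_{\widetilde C_k}x_k-P_{C_{j_k}}x_k\to0$.

Let $u_b$ be the iterate at the start of block $b$. Within that block the iterates move by $O(\tau_b)$. The maps $I-P_{C_j}$ are nonexpansive, so
$$u_{b+1}=u_b-\tau_b\big(\nabla F_\pi(u_b)+o(1)\big).$$
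Since $\nabla F_\pi$ is Lipschitz,
$$F_\pi(u_{b+1})\le F_\pi(u_b)-\tau_b\big(\|\nabla F_\pi(u_b)\|^2-o(1)\big).$$
As $F_\pi\ge0$ and $\sum_b\tau_b=\infty$, it follows that $\liminf_b\|\nabla F_\pi(u_b)\|=0$. So a subsequence of $(u_b)$ converges to a minimizer $z$.

For any small $\varepsilon>0$, Lemma 4.2 applies to the tail starting at $u_b$ once $b$ is large. Letting $b\to\infty$ along the subsequence gives $\limsup_k\|x_k-z\|\le K\varepsilon^\gamma$. Hence $x_k\to z$.

(ii) The limit $z(\alpha)$ exists by Corollary 3.6 and Theorem 2.3. By (i) with equal weights, $F$ has a minimizer. By Bruck's theorem [9], the solution of $\dot x=-\nabla F(x)$, $x(0)=x_0$, therefore converges to a minimizer $z$.

By Theorem 3.5, all points $T_\alpha^kx_0$ lie in one ball. On that ball,
$$T_\alpha x=x-\alpha\nabla F(x)+O(\alpha^2).$$
The usual error estimate for Euler's method gives $T_\alpha^{\lfloor t/\alpha\rfloor}x_0\to x(t)$ as $\alpha\to0$, for each fixed $t$.

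Apply Lemma 4.2 from this point on, with equal weights, the sweeps as blocks, and $\varepsilon=p\alpha$. We obtain
$$\limsup_{\alpha\to0}\|z(\alpha)-z\|\le\|x(t)-z\|.$$
Letting $t\to\infty$ proves that $z(\alpha)\to z$. The other points of the limit cycle lie within $O(\alpha)$ of $z(\alpha)$, so they have the same limit. □

## 5 Appendix: Random Schedules

**Proposition 5.1. (Independent sampling is balanced)** *Let the indices $j_k$ be independent with law $\pi$. Let $\alpha_k\in(0,1]$ be deterministic and nonincreasing, with $\sum_k\alpha_k=\infty$ and $\alpha_k\log(k+2)\to0$. Then the schedule is almost surely $\pi$-balanced. Hence, if $\varepsilon_k\to0$, the iterates (4.1) converge almost surely to a minimizer of $F_\pi$.*

*Proof.* Put $\beta_k=\alpha_k\log(k+2)$. End a block that starts at time $k$ as soon as its total weight reaches $\sqrt{\beta_k}$. Then
$$\sqrt{\beta_k}\le\tau_b\le\sqrt{\beta_k}+\alpha_k,\qquad\sum_{l\in I_b}\alpha_l^2\le\alpha_k\tau_b.$$
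In particular $\tau_b\to0$. For each $\delta>0$, Hoeffding's inequality gives
$$\mathbb P\big(|\pi_{j,b}-\pi_j|>\delta\big)\le2\exp(-2\delta^2\tau_b/\alpha_k)\le2(k+2)^{-2\delta^2/\sqrt{\beta_k}}.$$
Since $\beta_k\to0$, these bounds are summable over the blocks. The Borel–Cantelli lemma gives $\pi_{j,b}\to\pi_j$ almost surely. The last assertion follows from Theorem 4.3(i). □
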